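# Exponentially many iterations of a primal-dual interior-point method with the fraction-to-the-boundary rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the basic primal-dual interior-point method, in which every iteration solves one Newton system and moves a fixed fraction of the distance to the boundary. The method is known to be polynomial if the steps are shortened further, so that the iterates stay in a neighborhood of the central path. This restriction is commonly left out. We show that the method is then not polynomial. For every fraction $\tau\in(0,1)$ we construct linear programs with $n$ variables, polynomial encoding length and a primal-dual solution bounded by a constant, on which the method, started at the vector of ones, needs $2^{\Omega(n)}$ iterations to halve the infeasibility. The result holds for every centering parameter, and for common as well as separate primal and dual step lengths. The iteration bound carries over to strictly convex bound-constrained quadratic problems.

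**Keywords:** interior-point methods, fraction-to-the-boundary rule, iteration complexity, linear programming, bound-constrained optimization.

## 1 Introduction

We study the worst-case behavior of a primal-dual interior-point method on linear programs

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{LP}$$

where $A$ has $n$ columns and full row rank, and on bound-constrained problems

$$\text{minimize } f(x)\quad\text{subject to } x\ge0, \tag{P}$$

where $f$ is a strictly convex quadratic function. The theory is developed for (LP), and Appendix A transfers it to (P).

The simplest primal-dual method starts from a positive, generally infeasible, point. It computes a Newton direction for the perturbed optimality conditions and takes a fixed fraction of the longest step that preserves nonnegativity. This scheme underlies the early implementations [10] and is the path-following method of Vanderbei's textbook [17]. The same step length rule is used by Ek and Forsgren [4] in their study of approximate Newton directions for bound-constrained problems. There the Newton method needs at most four iterations for each tabulated value of the barrier parameter.

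The convergence theory concerns modified methods. Kojima, Megiddo and Mizuno [7, 8] gave step length rules that ensure convergence. Zhang [20] and Mizuno [14] proved polynomial bounds from infeasible starting points, with the iterates confined to a neighborhood.

Several negative results are also known. The lower bounds of Todd and Ye [16] and of Deza, Nematollahi and Terlaky [3] are below $\sqrt n$ for a constant reduction of the gap. The bound of Allamigeon, Benchimol, Gaubert and Joswig [1] is exponential in the dimension, but their data have exponential encoding length. All of these are consistent with polynomial running time. Failures to converge are known for other directions [2, 11] and for nonconvex problems [18].

Closest to our approach are two older observations. Megiddo and Shub [12] showed that interior trajectories that start sufficiently near the boundary can follow an exponentially long path on the Klee–Minty cube [6]. Murty [15] showed that the solution path of a parametric linear program can have exponentially many pieces. Neither result concerns a centered and well-scaled starting point. We are not aware of a superpolynomial lower bound for the basic primal-dual method from such a point.

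We prove an exponential one in Theorem 4.4. The starting point is the vector of ones, and a primal-dual solution exceeds it by at most a constant factor. The main difficulty is to make the method approach the boundary by itself. We construct a parametric path on each piece of which *every* positive variable changes by a constant factor. A single long step then reduces the complementarity gap by a constant factor, while the infeasibility hardly changes. After linearly many pieces the gap is exponentially small, and the iterates are forced through a second path with exponentially many pieces.

To analyze the steps we split each complementary pair into a large and a small member, and eliminate the small members from the Newton system. This is the elimination used near a strictly complementary solution in [4]. Here it is applied far from the solution, with estimates that do not depend on the dimension, and with one pair allowed to be degenerate.

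Section 2 states the method and rewrites it as an iteration on a parametric complementarity system. Section 3 describes how the iterates pass one piece of a parametric path. Section 4 contains the construction and the lower bound, and Section 5 discusses their scope.

## 2 Background

A primal-dual solution of (LP) satisfies $Ax=b$, $A^Ty+\lambda=c$, $x\ge0$, $\lambda\ge0$ and $x^T\lambda=0$. At a point with $x>0$ and $\lambda>0$, the Newton direction for the barrier parameter $\mu$ is the unique solution of

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta\lambda=c-A^Ty-\lambda,\qquad \lambda_j\Delta x_j+x_j\Delta\lambda_j=\mu-x_j\lambda_j\quad(1\le j\le n). \tag{2.1}$$

We write $e$ for a vector of ones and $e_j$ for a unit vector.

> **Algorithm 1.** Given $\sigma\in[0,1]$ and $\tau\in(0,1)$, set $(x,y,\lambda)\gets(e,0,e)$ and repeat:
>
> 1. Solve (2.1) with $\mu=\sigma x^T\lambda/n$.
> 2. Let $\alpha^P_{\max}$ and $\alpha^D_{\max}$ be the longest steps that keep $x$ and $\lambda$ nonnegative. Set $\alpha^P=\min\{1,\tau\alpha^P_{\max}\}$ and $\alpha^D=\min\{1,\tau\alpha^D_{\max}\}$. In the variant with a common step length, replace both by their minimum.
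> 3. Set $x\gets x+\alpha^P\Delta x$ and $(y,\lambda)\gets(y,\lambda)+\alpha^D(\Delta y,\Delta\lambda)$.

With a common step length, both residuals equal $\nu$ times their initial values, where $\nu$ is the product of the factors $1-\alpha$. The polynomial methods shorten the step so that $\nu=O(x^T\lambda/n)$, the products $x_j\lambda_j$ stay above a fixed fraction of their mean, and the gap decreases sufficiently. They reach accuracy $\epsilon$ in $O(n^2\log(1/\epsilon))$ iterations [19, Ch. 6].

For our starting point that analysis assumes $\|(x^*,\lambda^*)\|_\infty\le1$. The assumption serves to bound $\|(e-x^*,e-\lambda^*)\|_\infty$ and $\nu\|(x,\lambda)\|_1$, and a constant in place of $1$ changes only the constant in the iteration bound. We mention this for comparison and do not use it below.

It is convenient to regard the removed part of the infeasibility as a parameter $t$, and to treat primal and dual variables alike.

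**Definition 2.1 (Skew system).** Let $\mathcal L$ be an affine space of points $(x,\lambda,t)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$. A *chart* names one member of each pair $(x_j,\lambda_j)$ by $v_j$ and the other by $u_j$, in such a way that $\mathcal L$ is given by
$$v=q(t)+Ku,\qquad q\text{ affine},\quad K^T=-K.$$
We call $\mathcal L$ a *skew system* if it has a chart.

Give the pairs positive integer weights $\omega_j$, and put
$$w_j=x_j\lambda_j,\qquad g=\sum_j w_j,\qquad \mu_j=\sigma g\,\omega_j\Big/\sum_l\omega_l .$$
At a point of $\mathcal L$ with $x>0$, $\lambda>0$ and $t<1$, the *weighted iteration* determines its direction by

$$(x+\Delta x,\lambda+\Delta\lambda,1)\in\mathcal L,\qquad \lambda_j\Delta x_j+x_j\Delta\lambda_j=\mu_j-w_j. \tag{2.2}$$

It then moves by $\alpha(\Delta x,\Delta\lambda,1-t)$, where $\alpha=\min\{1,\tau\alpha_{\max}\}$ and $\alpha_{\max}$ is the longest step that keeps $(x,\lambda)$ nonnegative. The direction exists and is unique, since a skew-symmetric matrix plus a positive diagonal matrix is nonsingular. Each coordinate retains at least the fraction $1-\tau$ of its value in a step.

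The next lemma reduces our task to the construction of a skew system. It uses the familiar self-dual formulation.

**Lemma 2.2.** *Let $\mathcal L$ be a rational skew system with two rational points as follows.*

- *$(x^0,\lambda^0,t_0)\in\mathcal L$, where $x^0,\lambda^0>0$, $t_0<1$ and $x_j^0\lambda_j^0=\omega_j\bar\mu$ for all $j$.*
- *$(x^*,\lambda^*,1)\in\mathcal L$, where $0\le(x^*,\lambda^*)\le M(x^0,\lambda^0)$ and $x^{*T}\lambda^*=0$.*

*Then there is a problem (LP) with $n=2\sum_j\omega_j$ that has the following properties.*

1. *Its encoding length is polynomial in $n$ and in that of the given data.*
2. *It has a primal-dual solution with $y=0$ and all components at most $M$.*
3. *In both variants of Algorithm 1, $\alpha^P$ and $\alpha^D$ equal the step length of the weighted iteration from $(x^0,\lambda^0,t_0)$. The primal iterate consists of the ratios $x_j/x_j^0$ and $\lambda_j/\lambda_j^0$, each repeated $\omega_j$ times.*
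4. *At any feasible point of (LP), the components that represent the $x_j/x^0_j$ come from a point of $\mathcal L$ with $t=1$.*

*Proof.* Replace pair $j$ by $\omega_j$ pairs whose first members all equal $x_j$ and whose second members sum to $\lambda_j$. Lift the two given points by splitting $\lambda_j$ equally, and call the results $z^0,z^*\in\mathbb R^n$. The direction space $W$ of the enlarged system at fixed $t$ has dimension $n/2$, and the sum of the products of the pairs vanishes on $W$. If $\Pi$ interchanges the two members of every pair, polarization gives $W^\perp=\Pi W$.

Choose $A$ with null space $W$, and let $b=Az^*$ and $c=\Pi z^*$. Then $(z^*,0,\Pi z^*)$ is a primal-dual solution. If $z$ is the lift of a weighted iterate and $\Delta z$ is the lift of its direction, then $\Delta z$ and $\Pi\Delta z$, with a suitable $\Delta y$, solve (2.1) at $(z,y,\Pi z)$. Hence Algorithm 1 from $(z^0,0,\Pi z^0)$ reproduces the weighted iteration, with $\alpha^P=\alpha^D$.

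Finally, replace $A$ by $A\operatorname{diag}(z^0)$ and $c$ by $\operatorname{diag}(z^0)c/\bar\mu$. The algorithm is invariant under this scaling, which divides each primal variable and each dual slack by its starting value. ∎

## 3 Newton steps near a parametric path

The nonnegative complementary points of the systems below form a polygonal path of the kind followed by Lemke's method [9]. Pieces on which $t$ increases alternate with edges on which $t$ is constant. We first quantify this structure and approximate the Newton step. Two subsections then follow the iterates out of a piece and into the next one.

Consider a chart, an interval $[t_-,t_-+d]\subset[0,1/4]$ with midpoint $\bar t$ at which $q(\bar t)>0$, and a *scale* $\Gamma>0$. Divide $v_j$ by $q_j(\bar t)$, multiply $u_j$ by $q_j(\bar t)/\Gamma$, and put $\xi=(t-t_-)/d$. The iteration is unchanged, except that $w_j$, $\mu_j$ and $g$ are divided by $\Gamma$. The chart becomes
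$$v=(1-\xi)q^-+\xi q^++Ku,\qquad q^-+q^+=2e,\qquad K^T=-K.$$
These normalized quantities are used throughout this section.

**Definition 3.1 (Regular piece).** Let $\chi\ge2$. The chart and the interval form a *$\chi$-regular piece* of length $d$ and scale $\Gamma$ if the following conditions hold.

- (a) All entries of $K$ have modulus at most $\chi$.
- (b) There are indices $i,k$ with $q^-_i=q^+_k=0$, and all other components of $q^-$ and $q^+$ are at least $1/\chi$.
- (c) For some $U^+\in[1/\chi,\chi]$, the vector $q^++U^+Ke_k$ is nonnegative and has a zero component $l\ne k$.
- (d) For some $U^-\in[1/\chi,\chi]$, the vector $q^-+U^-Ke_i$ is nonnegative and has a zero component other than $i$.

The *outgoing edge* consists of the points of $\mathcal L$ with $\xi=1$ and $u=\zeta U^+e_k$, $0\le\zeta\le1$. The *incoming edge* consists of those with $\xi=0$ and $u=\zeta U^-e_i$.

A *chain* is a sequence of regular pieces of nonincreasing length, in which the outgoing edge and the index $l$ of each piece are the incoming edge and the index $i$ of the next. Condition (d) is not required of the first piece.

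Put $\beta=q^+-q^-$ and $\beta_{\min}=\min_j|\beta_j|$. Then $\beta_i=2$, $\beta_k=-2$ and $|\beta_j|\le2$. Let also
$$\kappa=\frac{\ln(1+\tau)}{-\ln(1-\tau)}\in(0,1).$$

**Definition 3.2 (Constants).** In this section, $C$ and the constants implied by $O(\cdot)$ are bounded by $c_1\chi^{c_2}$, where $c_1$ and $c_2$ depend only on $\tau$. In particular, they do not depend on $N$, $\sigma$ or the weights. Vectors are estimated in the maximum norm. We call $g$ and $d$ *small* if $g+d^\kappa\le1/C$ for a sufficiently large such $C$.

If $v_j\ge1/C$ for all $j$ except one index $s$, then $\sum_{j\ne s}u_j\le Cg$. Thus

$$v=(1-\xi)q^-+\xi q^++u_sKe_s+O(g). \tag{3.1}$$

Denote the changes in one iteration by $\delta v$ and $\delta u$, the increase of $\xi$ by $a$, and the new gap by $g^+$. For $0\le t\le1/2$ we have $da\le\alpha\le2da$.

**Lemma 3.3.** *Let $s\in\{i,k\}$. Suppose that $0\le t\le1/2$, $v\le Ce$, $v_j\ge1/C$ for $j\ne s$, and that $g$ and $d$ are small. Put $\eta=\delta u_s$. Then, for some $h$ with $0\le h\le Cg$,*

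$$\delta v=a\beta+\eta Ke_s+O(g)(a+|\eta|), \tag{3.2}$$
$$\delta v_s=h\eta+(\beta_s+O(g))\,a, \tag{3.3}$$
$$(v_s+hu_s)\,\eta=\alpha\mu_s-(\beta_s+O(g+d))\,u_sa, \tag{3.4}$$
$$g^+\le g+(\beta_s+O(g))\,a\eta-a^2\sum_{j\ne s}\frac{\beta_j^2w_j}{v_j^2}+Cg(g+d)a^2. \tag{3.5}$$

*Proof.* Let $J$ be the set of indices other than $s$. The step satisfies
$$\delta v=a\beta+K\delta u,\qquad \delta u_j=\frac{\alpha(\mu_j-w_j)-u_j\delta v_j}{v_j}\quad(j\in J). \tag{3.6}$$
The second relation gives $\|\delta u_J\|_1\le Cg(\alpha+\|\delta v\|_\infty)$. The first gives $\|\delta v\|_\infty\le2a+\chi|\eta|+\chi\|\delta u_J\|_1$. Since $g$ is small, $\|\delta u_J\|_1\le Cg(a+|\eta|)$, which proves (3.2).

Regard (3.6) as a linear system for $\delta u_J$, and split its solution into the part caused by $\eta$ and the part caused by $(a,\alpha)$. The preceding estimate applies to each part. As $K_{ss}=0$, we get (3.3) with $|h|\le Cg$. For the first part, skew-symmetry gives
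$$0=\delta u^T\delta v=h\eta^2-\sum_{j\in J}(v_j/u_j)\,\delta u_j^2,$$
so $h\ge0$. Inserting (3.3) into $u_s\delta v_s+v_s\eta=\alpha(\mu_s-u_sv_s)$ gives (3.4).

Finally, $g^+=g-\alpha(1-\sigma)g+\delta u^T\delta v\le g+a\beta^T\delta u$. By (3.6) and (3.2),
$$\sum_{j\in J}\beta_j\delta u_j=-a\sum_{j\in J}\beta_j^2u_j/v_j+O(g)|\eta|+O(g(g+d))\,a,$$
and (3.5) follows. ∎

### 3.1 Leaving a piece

We say that an iterate is *inside* the piece if $\xi\ge1/5$ and $v_j\ge(1-\tau)^2/(10\chi)$ for all $j$. We say that it is *near* an edge if $(x,\lambda)$ is componentwise at least $(1-\tau)/4$ times the midpoint of the edge. The second notion does not depend on the chart.

**Proposition 3.4.** *Suppose that an iterate with gap $g_0$ is inside a $\chi$-regular piece, and that $g_0$ and $d$ are small. Then either all later iterates have $t\le1/2$, or some later iterate has $t\le1/2$, is near the outgoing edge, and satisfies*
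$$g\le(1-\beta_{\min}^2/C)\,g_0+Cg_0(g_0+d),\qquad w_l\ge d\mu_l/C. \tag{3.7}$$

*Proof.* Follow the iteration until $u_k\ge U^+/2$ for the first time. Initially $u_k=O(g_0)$, so this takes at least one step. We use (3.1) and Lemma 3.3 with $s=k$.

*Bounds before the last iterate.* Suppose that an iterate has $g\le2g_0$, $u_k<U^+/2$ and $v_j\ge(1-\tau)^2/(10\chi)$ for $j\ne k$. By (3.1), $v_k=2(1-\xi)+O(g)$, so $1/5\le\xi\le1+O(g)$. One of $u_k$ and $v_k$ is at most $\sqrt g$. In the first case (3.1) gives $v\ge q^+/5-O(\sqrt g)$. In the second it gives $v=q^++u_kKe_k+O(\sqrt g)\ge q^+/2-O(\sqrt g)$. Hence
$$v\le Ce,\qquad v_j\ge q_j^+/6\quad(j\ne k). \tag{3.8}$$

Since $\beta_k=-2$, (3.4) gives $\eta>0$. Also $K_{lk}=-q_l^+/U^+\le-\chi^{-2}$. The next iterate is positive, so components $k$ and $l$ of (3.2) give $a\le C+Cg\eta$ and $\eta\le C(1+a)$. Thus $a,\eta\le C$, and by (3.5),
$$g^+\le\bigl(1+C(g+d)a^2\bigr)g. \tag{3.9}$$

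The increments $a$ sum to at most $C$. The product of the factors in (3.9) over any stretch of these steps is therefore at most $1+C(g_0+d)\le2$. The next iterate also has $v_j\ge(1-\tau)/(6\chi)$ for $j\ne k$. So our suppositions propagate until $u_k\ge U^+/2$. If this never happens, the first alternative holds. Assume from now on that it does happen.

*The first step.* Here also $v_k\ge1/C$, so (3.4) gives $w_ka/C\le\eta\le Cga$. By (3.2), $|\delta v_j|/v_j\le Ca$ for all $j$. Since $\alpha\le2da<1$, some variable loses exactly the fraction $\tau$ of its value. In view of
$$\frac{\delta v_j}{v_j}+\frac{\delta u_j}{u_j}=\alpha\Bigl(\frac{\mu_j}{w_j}-1\Bigr)\ge-\alpha, \tag{3.10}$$
its pair has $|\delta v_j|/v_j\ge\tau-\alpha$. Hence $a\ge1/C$. Now (3.5) gives $g^+\le(1-\beta_{\min}^2/C)g_0+Cg_0(g_0+d)$. With (3.9), this proves the first inequality in (3.7).

*The last iterate.* Put $\zeta=u_k/U^+\ge1/2$. Then $v_k=O(g)$, so (3.1) gives $\xi=1+O(g)$ and $v=q^++\zeta U^+Ke_k+O(g)$. By (3.8) at the preceding iterate,
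$$(1-\zeta)q_l^++O(g)=v_l\ge(1-\tau)q_l^+/6.$$
Thus $1-\zeta\ge(1-\tau)/7$. The point of the edge with parameter $\zeta$ is at least $2(1-\zeta)$ times the midpoint. Since $2/7>1/4$ and $g$ is small, the iterate is near the edge.

*The product $w_l$.* For each step put $p=\max\{0,\delta v_l/v_l\}$. As $K_{lk}\le-\chi^{-2}$ and $\eta>0$, (3.2) gives $\delta v_l\le(\beta_l+O(g))a$. If $\beta_l\ge0$, then $q_l^+\ge1$ and $v_l\ge1/6$. In either case $p\le13a$. The increments $a$ sum to at most $1$, so $\sum(p+\alpha)\le14$.

By (3.10) and the step length rule, a step multiplies $u_l$ by at least
$$\max\{1-\tau,\,1-p-\alpha\}\ge(1-\tau)^{(p+\alpha)/\tau}.$$
The last value of $u_l$ is therefore at least $(1-\tau)^{14/\tau}\hat u$, where $\hat u$ is its largest value during these steps. Summing the inequality $\alpha\mu_l/v_l\le\delta u_l+(p+\alpha)u_l$ gives $\sum\alpha\mu_l/v_l\le15\hat u$.

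In this sum $v_l\le C$, and $\mu_l$ is at least half its last value by (3.9). Moreover $\sum\alpha\ge d\sum a\ge d/C$, because $v_k$ falls from at least $1/C$ to $O(g)$. At the last iterate we thus have $u_l\ge d\mu_l/C$ and $v_l\ge1/C$. ∎

### 3.2 Entering a piece

When the iterates enter a piece, the gap can increase. If $u_i$ becomes very small, the centering term may make both members of pair $i$ grow in the same step. The lower bound on $w_l$ in (3.7) limits this effect.

**Proposition 3.5.** *Suppose that an iterate with gap $g_0$ is near the incoming edge of a $\chi$-regular piece and satisfies $w_i\ge d\mu_i/C$, with the constant of (3.7). Suppose that $g_0$ and $d$ are small. Then either all later iterates have $t\le1/2$, or some later iterate is inside the piece and has*
$$g\le g_0+C(g_0^2+d^\kappa).$$

*Proof.* Follow the iteration until $v_i\ge1/2$ for the first time. We use (3.1) and Lemma 3.3 with $s=i$, and mark the values at the given iterate by a superscript $0$.

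We have $v_j^0\ge(1-\tau)/(8\chi)$ for $j\ne i$, and $u_i^0\ge1/C$. Hence $v_i^0$ and $\xi^0$ are $O(g_0)$. Condition (d), (3.1) and positivity then give $u_i^0\le2U^-$. Consequently $v_i^0\ge d\mu_i^0/C$.

Suppose that an iterate has a small gap, $v_i<1/2$, $u_i\le u_i^0$ and $v_j\ge(1-\tau)^2/(10\chi)$ for $j\ne i$. Then $\xi=v_i/2+O(g)$. One of $u_i$ and $v_i$ is at most $\sqrt g$. Up to an error $O(\sqrt g)$, the vector $v$ is therefore either $(1-\xi)q^-+\xi q^+$ with $0\le\xi\le1/4$, or $q^-+u_iKe_i$. The latter is a convex combination of $q^-$ and $q^-+u_i^0Ke_i=v^0+O(g_0)$. Hence $v\le Ce$ and $v_j\ge(1-\tau)/(10\chi)$ for $j\ne i$. The next iterate again has $v_j\ge(1-\tau)^2/(10\chi)$ for $j\ne i$.

Positivity gives $\eta\ge-u_i\ge-C$. If also $\eta\le Cd^\kappa a$, then component $k$ of (3.2) gives $a\le C$. It remains to check, by induction, that the gap stays small, that $u_i\le u_i^0$, and that $\eta\le Cd^\kappa a$. As long as these hold, we have $\sum a\le C$ and $\sum\alpha\le Cd$.

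A step with $\eta\le0$ satisfies (3.9), because $\beta_i=2$. With $p=-\eta/u_i\in[0,\tau]$, it multiplies $u_i$ by $1-p$. By (3.10), it multiplies $v_i$ by at least $(1-\alpha)(1+p)$.

*First stage: $u_i\ge2d\mu_i$.* Here $\alpha\mu_i\le u_ia$, so $\eta<0$ by (3.4). Thus $u_i$ decreases and $g\le2g_0$. The function $\ln(1+p)+\kappa\ln(1-p)$ is concave and vanishes at $0$ and at $\tau$. Each step therefore multiplies $v_iu_i^\kappa$ by at least $1-\alpha$, and
$$v_iu_i^\kappa\ge d\mu_i^0/C.$$
At the first iterate with $u_i<2d\mu_i$, if there is one, we have $\mu_i\le2\mu_i^0$. It follows that
$$R:=\frac{d\mu_i}{v_i}\le C(d\mu_i^0)^\kappa\le Cd^\kappa. \tag{3.11}$$

*Second stage: all remaining steps.* By (3.4), $\eta\le2Ra$. If $\eta>0$, then (3.3) and (3.5) give
$$\delta v_i\ge a,\qquad g^+\le\bigl(1+C(g+d)a^2\bigr)g+6Ra^2. \tag{3.12}$$
Since $R\le dg/v_i$ and $6da\le1$, the last term is at most $ga/v_i$. Whatever the sign of $\eta$, the ratio $g/v_i$ is thus multiplied by at most $(1+C(g+d)a^2)/(1-\alpha)$.

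Now $R$ is a fixed multiple of $g/v_i$, so it stays below twice the bound in (3.11). This gives $\eta\le Cd^\kappa a$ and $u_i\le Cd^\kappa<u_i^0$. From (3.9) and (3.12) we get $g\le g_0+C(g_0^2+d^\kappa)$, which completes the induction.

If $v_i$ never reaches $1/2$, the first alternative holds. Otherwise (3.1) gives $\xi\ge1/5$ at the first iterate where it does, and that iterate is inside the piece. ∎

The two propositions can be applied alternately along a chain. There is a constant $C=C(\chi)\ge1$ for which the following holds. If the gap $g_{\rm in}$ at the beginning of a piece satisfies $g_{\rm in}+d^\kappa\le1/C$, then either $t\le1/2$ forever, or the outgoing edge is reached after at least one iteration, with

$$g_{\rm out}\le(1-\beta_{\min}^2/C)\,g_{\rm in}+C(g_{\rm in}^2+d^\kappa). \tag{3.13}$$

For the first piece of a chain, the beginning means an iterate inside it.

## 4 An exponential lower bound

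In this section all variables are in their original units. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

### 4.1 A long path

The first ingredient is the familiar representation of the iterated tent map by a parametric linear program. Compare the constructions in [5, 15].

**Lemma 4.1.** *For each $r\ge1$ there is a rational skew system*
$$z=Tz'+(1-\xi)o'+\xi o''$$
*with $2r$ pairs $(z_j,z_j')$, where $|T_{jl}|\le1$, $o'>0$ and $\|o'\|_\infty,\|o''\|_\infty\le2^r$. Its nonnegative complementary points with $0\le\xi\le1$ form a polygonal path that starts at $(o',0)$ and has the following properties.*

1. *It consists of $2^r$ segments on which $\xi$ increases by $2^{-r}$, joined by edges on which $\xi$ is constant.*
2. *Exactly one pair vanishes at each interior vertex, and no pair vanishes elsewhere.*
3. *The nonzero coordinates of the vertices lie between $2^{-O(r)}$ and $2^{O(r)}$. Each segment is given by $u=0$ in a chart with coefficients of modulus at most $2^{O(r)}$.*

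*Proof.* Take pairs $(P_j^+,D_j^+)$ and $(P_j^-,D_j^-)$ for $1\le j\le r$. Write $P_j=P_j^++P_j^-$ and $D_j=D_j^++D_j^-$. With $P_0=1-\xi$ and $D^\pm_{r+1}=0$, impose
$$P_j^+-P_j^-=2P_{j-1}-1,\qquad D_j=8^{-j}+2(D_{j+1}^--D_{j+1}^+).$$
For a direction with fixed $\xi$, the sum of the products of the pairs is
$$\sum_j\bigl[\delta P_j\,\delta(D^-_{j+1}-D^+_{j+1})-\delta P_{j-1}\,\delta(D^-_j-D^+_j)\bigr]=0.$$
For each $j$, choose either $(P_j^+,D_j^-)$ or $(P_j^-,D_j^+)$ as components of $v$. The two recursions can be solved for these variables. This gives a chart whose matrix has entries of modulus at most $2^r$.

Suppose that the $D_j^\pm$ are nonnegative. Downward induction gives $8^{-j}/2\le D_j\le2\cdot8^{-j}$, however each $D_j$ is split into its two parts. Complementarity therefore forces $P_j^+P_j^-=0$, so that $P_j=|2P_{j-1}-1|$. It also determines the split of $D_j$ unless $P_j=0$.

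The function $2P_{j-1}-1$ of $\xi$ vanishes exactly at the odd multiples of $2^{-j}$, and it changes sign there. Each interior multiple of $2^{-r}$ is thus a zero of exactly one $P_j$. On the corresponding edge, $D_j$ is moved from one of its parts to the other. At the vertices every $P_j$ is a multiple of $2^{-r}$ in $[0,1]$, and at $\xi=0$ every $P_j^+$ equals $1$. Take $z=(P^+,D^-)$ and $z'=2^r(D^+,P^-)$. ∎

Fix $\gamma=2^{-O(r)}$, a power of two, such that $\gamma\le2^{-r}$ and $\gamma(\|z\|_1+\|z'\|_1)\le10^{-3}$ along this path.

### 4.2 A path on which the gap collapses

Let $\rho\in[3/4,1)$ and $0<d_0\le(1-\rho)/4$ be rational, and let $B\ge r$ be an integer. Put $d_m=d_0\rho^m$ and define the nodes
$$\theta_0=0,\qquad\theta_{m+1}=\theta_m+d_m\quad(0\le m\le B+1),\qquad\theta_{B+3}=2.$$
Then $\theta_{B+2}\le1/4$. For indices between $0$ and $B+3$, define
$$\bar S_{jm}=\begin{cases}\tfrac14(\theta_m-\theta_j)\,|\theta_m-\theta_j|,& m-j\text{ even},\\ 0,& m-j\text{ odd},\end{cases}\qquad o_m=\begin{cases}d_me,&m\le B\text{ even},\\2d_me,&m\le B\text{ odd},\\ \gamma d_Bo',&m=B+1,\\ \gamma d_Bo'',&m\ge B+2.\end{cases}$$
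The dependence on parity is what makes every positive variable change on every piece.

To obtain an exactly centered starting point, we allow a small adjustment. The data $(S,o_0)$ are called *admissible* if $\|o_0-d_0e\|_\infty\le d_0/100$ and $S$ is a skew-symmetric matrix that differs from $\bar S$ only in the entries $(0,j)$ and $(j,0)$ with $j\ge2$, by at most $d_0\theta_j^2/100$.

The system $\mathcal L$ has the pairs $(x_m,\lambda_m)$, $0\le m\le B+3$, and the $2r$ pairs in $(z,z')$. It consists of the points for which, with some $\pi_0,\pi_1\in\mathbb R$,

$$\begin{aligned}&\sum_mx_m=1,\qquad\sum_m\theta_mx_m=t,\qquad z=Tz'+\sum_mx_mo_m,\\&\lambda_j=\theta_j^2-\pi_0-\pi_1\theta_j+\psi_j,\qquad\text{where }\ \psi_j=\sum_mS_{jm}x_m-o_j^Tz'.\end{aligned} \tag{4.1}$$

Every direction with fixed $t$ satisfies $\delta x^T\delta\lambda+\delta z^T\delta z'=0$.

**Lemma 4.2.** *For admissible data, $\mathcal L$ is a skew system with a chain of $B+2^r$ pieces, numbered from $0$.*

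1. *For $0\le m<B$, piece $m$ has the interval $[\theta_m,\theta_{m+1}]$. It is $\chi_0$-regular with scale $d_m^2$, where $\chi_0$ is an absolute constant, and it has $\beta_{\min}\ge1/20$.*
2. *The remaining $2^r$ pieces have length at most $d_B$. They are $\chi_1$-regular with scale $d_B^2$, where $\chi_0\le\chi_1=2^{O(r)}$.*
3. *There is a nonnegative complementary point with $t=1$. Its coordinates are $O(1)$, and it has $z'\le d_Be$ and $x_j=0$ for $j\le B+1$.*

*Proof.* *Charts.* Fix $m\le B+1$. Put $d=d_m$, $\xi=(t-\theta_m)/d$ and $\ell_j=(\theta_j-\theta_m)/d$. Let $j$ range over the indices other than $m$ and $m+1$. Then $\ell_j\le-1$ or $\ell_j\ge7/4$. Elimination of $\pi_0$ and $\pi_1$ gives

$$\begin{aligned}x_m&=1-\xi-\sum_j(1-\ell_j)x_j,\qquad x_{m+1}=\xi-\sum_j\ell_jx_j,\\ \lambda_j&=d^2\ell_j(\ell_j-1)+\psi_j+(1-\ell_j)(\lambda_m-\psi_m)+\ell_j(\lambda_{m+1}-\psi_{m+1}).\end{aligned} \tag{4.2}$$

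With the equation for $z$, this is a chart in which $v$ consists of $x_m$, $x_{m+1}$, the $\lambda_j$ and $z$.

Assign the reference size $1$ to $x_m$ and $x_{m+1}$, the size $d^2\ell_j^2$ to $\lambda_j$, and the size $d$ to the components of $z$. We claim that each entry of $K$ is $O(d^{-2})$ times the product of the reference sizes of its row and its column. We have $|S_{jl}|\le d^2(\ell_j-\ell_l)^2$ for all indices, and $S_{m,m+1}=0$. Moreover $\|o_j\|_\infty\le2d|\ell_j|$, and $\|o_m\|_\infty,\|o_{m+1}\|_\infty\le2d$. Hence:

- the coefficients of $\lambda_m$ and $\lambda_{m+1}$ in $\lambda_j$ are $O(|\ell_j|)$;
- the coefficient of $x_l$ in $\lambda_j$ is $O(d^2\ell_j^2\ell_l^2)$;
- the coefficients of $z'$ in $\lambda_j$ are $O(d|\ell_j|)$;
- the coefficients of $z'$ in $z$ are those of $T$.

The other entries vanish or follow by skew-symmetry. This proves the claim.

*Pieces with $m\le B$.* At $u=0$ we have $x_m=1-\xi$, $x_{m+1}=\xi$ and
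$$\lambda_j=d^2\ell_j(\ell_j-1)+(1-\xi)S_{jm}+\xi S_{j,m+1},\qquad z=(1-\xi)o_m+\xi o_{m+1}. \tag{4.3}$$
Exactly one of $\bar S_{jm}$ and $\bar S_{j,m+1}$ is nonzero. Since $1/2\le\ell_j/(\ell_j-1)\le7/3$, its modulus lies between $3/28$ and $7/12$ times the first term of $\lambda_j$. An admissible adjustment changes each of the two entries by less than $1/500$ times that term. Thus
$$\tfrac16d^2\ell_j^2\le\lambda_j\le4d^2\ell_j^2\qquad(0\le\xi\le1), \tag{4.4}$$
and $\lambda_j$ changes across the interval by at least $1/20$ of its midpoint value. For $m<B$, the components of $z$ are $\Theta(d)$, and they also change by at least this fraction.

At $t=\theta_{m+1}$, consider the points with $x=e_{m+1}$, $z=o_{m+1}$, $z'=0$ and
$$\lambda_l=(\theta_l-\theta_{m+1})(\theta_l-\vartheta)+S_{l,m+1}\quad(0\le l\le B+3),\qquad\theta_m\le\vartheta\le\theta_{m+2}.$$
They form an edge from the end of this piece to the beginning of the next. Along it, $\lambda_m$ rises from $0$ to $\Theta(d^2)$ and $\lambda_{m+2}$ falls from $\Theta(d^2)$ to $0$.

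Together with the claim, these facts give conditions (a)–(d) and prove part 1. For $m=B$ the only difference is that the components of $z$ end between $2^{-O(r)}d$ and $d$. Hence piece $B$ is $2^{O(r)}$-regular.

*The interval with $m=B+1$.* Keep $x_m=1-\xi$, $x_{m+1}=\xi$ and $\lambda_m=\lambda_{m+1}=0$. The equation for $z$ is then that of Lemma 4.1, scaled by $\gamma d_B$. Let $(z,z')$ follow the scaled path. By the choice of $\gamma$, the terms with $z'$ in (4.2) change $\lambda_j$ by at most $d^2|\ell_j|/100$. Without these terms $\lambda_j$ satisfies (4.4), so it remains positive and $\Theta(d^2\ell_j^2)$.

The chart of each segment is obtained from (4.2) by exchanging members of the pairs in $(z,z')$ only. This inverts a principal submatrix of $T$, and the inverse is a block of a chart in Lemma 4.1. Give $z'$ the reference size $d$. The bounds on $K$ then persist up to a factor $2^{O(r)}$, and at the ends of each segment the nonzero components of $v$ are within a factor $2^{O(r)}$ of their reference sizes. The first $2^r-1$ segments are therefore $2^{O(r)}$-regular pieces of length $2^{-r}d$. With piece $B$, they prove part 2.

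*The point with $t=1$.* Take $x$ supported on $\{B+2,B+3\}$, which is possible since $\theta_{B+2}<1<\theta_{B+3}$. As $o_{B+2}=o_{B+3}$, we can take $(z,z')$ at the end of the scaled path. Set $\lambda_{B+2}=\lambda_{B+3}=0$. For $j\le B+1$,
$$\lambda_j=(\theta_{B+2}-\theta_j)(2-\theta_j)+\sum_mS_{jm}x_m-(o_j-o_{B+2})^Tz'.$$
The first term is at least $d_j$. The second is nonnegative for $j\ge1$ and at least $-d_0/25$ for $j=0$. The third has modulus at most $d_j/100$. Hence $\lambda_j>0$, and the stated bounds are immediate. ∎

Let $N=B+4+2r$ be the number of pairs. Give the weight $N$ to the four pairs $(x_m,\lambda_m)$ with $m=0,1,B+2,B+3$, and the weight $1$ to all others. Then $\sum_j\omega_j\le5N$.

**Lemma 4.3.** *There is an absolute constant $c_0>0$ such that, for each rational $\varepsilon\in(0,c_0d_0]$, there are admissible data and a positive point of $\mathcal L$ with the following properties.*

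1. *The point has $t=d_0/2$ and is inside piece $0$. Its products are $w_j=\omega_j\bar\mu$, and its gap is $\varepsilon d_0^2$.*
2. *The point in Lemma 4.2(3) is componentwise at most $M_0$ times this point, where $M_0$ depends only on $\rho$, $d_0$ and $\varepsilon$.*
3. *For fixed $\rho$, $d_0$ and $\varepsilon$, the data and both points are rational, of encoding length polynomial in $B$.*

*Proof.* Start with the unadjusted data and the normalized chart of piece $0$ at $\xi=1/2$, which reads $v=e+Ku$. Let $J$ index all pairs except $0$ and $1$. The required normalized products are $\hat w_j=\varepsilon\omega_j/\sum_l\omega_l$.

Put $v_J=e$ and $u_J=\hat w_J$. The first line of (4.2) then determines $v_0$ and $v_1$, both $1+O(\varepsilon)$. Put $u_0=\hat w_0/v_0$ and $u_1=\hat w_1/v_1$.

We now adjust the system so that it contains this point. For $\varphi\in\mathbb R^J$, apply the map that adds $v_0\varphi$ to $v_J$ and subtracts $\varphi^Tu_J$ from $u_0$. In (4.1), this changes only $o_0$ and the entries $S_{j0}=-S_{0j}$ with $j\ge2$. Our point belongs to the adjusted system exactly when
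$$(v_0I+K_{J0}u_J^T)\,\varphi=-(Ku)_J.$$
Since $\|u\|_1=O(\varepsilon)$ and the entries of $K$ are bounded by $\chi_0$, this equation has a unique solution, and $\|\varphi\|_\infty=O(\varepsilon)$. In original units, $S_{j0}$ changes by $O(\varepsilon\theta_j^2)$ and $o_0$ by $O(\varepsilon d_0)$. For small $c_0$ the data are admissible and the point is inside piece $0$. This proves part 1. Part 3 follows because only a bounded number of rational linear systems of order $O(B)$ have been solved.

For part 2, consider the starting point in original units. The coordinates $x_0$, $x_1$, $\lambda_j$ for $j\ge2$, and $z$ are $O(1)$ and bounded below by a constant times $d_0^2$. Each of the four pairs of weight $N$ has product at least $\varepsilon d_0^2/5$, so both its members are bounded below in terms of $\varepsilon$ and $d_0$. The remaining $x_j$ vanish at the point with $t=1$. Finally, the starting values of $z'$ are $\Theta(\varepsilon d_0/N)$, while the final values are at most $d_0\rho^B$. The product $N\rho^B\le(3B+4)\rho^B$ is bounded in terms of $\rho$. ∎

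### 4.3 The iteration bound

On the first $B$ pieces the contraction in (3.13) does not depend on $\rho$. We can therefore let the scales decrease more slowly than the gap. This gives the main result.

**Theorem 4.4.** *For every $\tau\in(0,1)$ there is a constant $M$ such that the following holds. For each integer $r\ge1$ there is a problem (LP) with $n\le Mr$ variables, rational data of encoding length polynomial in $r$, and a primal-dual solution satisfying*
$$\|(x^*,\lambda^*)\|_\infty\le M.$$
*For every $\sigma\in[0,1]$, with common or separate step lengths, the iterates of Algorithm 1 on this problem satisfy*
$$\|Ax^k-b\|\ge\tfrac12\|Ax^0-b\|>0\qquad\text{for all }k\le2^r.$$
*Moreover, each of these $x^k$ has distance at least $2$, in the maximum norm, from every feasible point.*

*Proof.* We run the weighted iteration from the point of Lemma 4.3 and show that $t\le1/2$ for the first $2^r$ iterations. If the first alternative of Proposition 3.4 or 3.5 ever occurs, this is immediate. We may therefore assume that it does not.

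*Choice of constants.* Let $C_0$ be the constant in (3.13) for $\chi_0$, and put $c_*=1/(400C_0)$. Choose rational numbers, in this order, such that
$$1-\frac{c_*}2\le\Bigl(1-\frac{c_*}4\Bigr)\rho^{2+\kappa},\qquad C_0\bar\varepsilon\le\frac{c_*}2,\qquad C_0d_0^\kappa\le\frac{c_*}4\bar\varepsilon\rho^{2+\kappa},\qquad\varepsilon\le\min\{\bar\varepsilon,c_0d_0\}.$$
Here $\rho\in[3/4,1)$, $d_0\le(1-\rho)/4$, and all four numbers are positive. They depend only on $\tau$.

*The first $B$ pieces.* Let $g_m$ be the gap at the beginning of piece $m$, divided by $d_m^2$. We claim that $g_m\le\bar\varepsilon\rho^{\kappa m}$ for $m\le B$. This holds for $m=0$. If it holds for some $m<B$, then $g_m+d_m^\kappa\le1/C_0$, and (3.13) gives
$$\rho^2g_{m+1}\le\Bigl(1-\frac{c_*}2\Bigr)\bar\varepsilon\rho^{\kappa m}+C_0d_0^\kappa\rho^{\kappa m}\le\rho^2\,\bar\varepsilon\rho^{\kappa(m+1)}.$$

*The remaining pieces.* Let $C_1$ be the constant in (3.13) for $\chi_1$. It is at most $2^{O(r)}$, with a constant depending only on $\tau$, and it does not depend on $B$. Put $\varepsilon_1=2^{-r-3}/C_1$, and let $B$ be the least integer with $B\ge r$ and $\rho^{\kappa B}\le\varepsilon_1^2$. Then $B/r$ is bounded in terms of $\tau$. Also $g_B\le\varepsilon_1/2$ and $d_B^\kappa\le\varepsilon_1^2$.

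All remaining pieces have the scale $d_B^2$. As long as the normalized gap is at most $\varepsilon_1$, (3.13) applies and shows that one piece increases it by at most $2C_1\varepsilon_1^2=2^{-r-2}\varepsilon_1$. The total increase over $2^r$ pieces is at most $\varepsilon_1/4$, so (3.13) applies to all of them.

Each piece costs at least one iteration, and $t\le1/2$ when the last one is left. Since $t$ is increasing, $t_k\le1/2$ for $k\le2^r$.

*The linear program.* Apply Lemma 2.2. It gives $n\le10N$, and Lemma 4.3 gives the bounds on the solution and the encoding length. The primal residual after $k$ iterations is the initial residual multiplied by
$$\prod_{j<k}(1-\alpha_j)=\frac{1-t_k}{1-t_0}\ge\frac12.$$
In the variables of (LP), $t=\sum_m\theta_mx_m$ is a linear function whose coefficients are nonnegative and sum to $t_0=d_0/2\le1/4$. It equals $1$ at every point with $Ax=b$, and it is at most $1/2$ at $x^k$. This gives the bound on the distance, and it shows that $Ax^0\ne b$. ∎

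## 5 Conclusions

We have shown that the primal-dual method with only the fraction-to-the-boundary rule is not a polynomial algorithm for linear programming. It can take $2^{\Omega(n)}$ iterations from a perfectly centered point that is within a constant factor of dominating a solution. No choice of the fixed fraction, however conservative, and no choice of the centering parameter prevents this. The cause is that long steps can reduce the gap exponentially faster than the infeasibility. The neighborhoods of the polynomial methods exclude precisely this behavior.

The result has limits. The constant $M$ is large, and the examples say nothing about typical performance. The proof does not cover feasible starting points, starting points that dominate a solution componentwise, or Mehrotra's corrector [13]. Nor does it cover the barrier update in [4], where $\mu$ is kept fixed until a residual test is met. Whether the fraction-to-the-boundary rule gives a polynomial method in those settings is not decided here.

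## Appendix A: The bound-constrained case

For (P), Algorithm 1 has no variable $y$, and the first two equations of (2.1) are replaced by
$$\nabla^2f(x)\Delta x-\Delta\lambda=-(\nabla f(x)-\lambda).$$

**Theorem A.1.** *Let $\tau$ and $M$ be as in Theorem 4.4. For every $\sigma\in[0,1]$ and $r\ge1$ there is a problem (P), with $f$ a strictly convex quadratic function of at most $Mr$ variables, whose minimizer and multipliers satisfy $\|(x^*,\lambda^*)\|_\infty\le M$. For both variants of Algorithm 1, started at $(e,e)$,*
$$\|x^k-x^*\|_\infty\ge1\qquad\text{for all }k\le2^r.$$

*Proof.* Take the linear program of Theorem 4.4. Its solution has $y^*=0$, so $c=\lambda^*$. For $\epsilon>0$ let
$$f(x)=c^Tx+\frac\epsilon2\|x-x^*\|_2^2+\frac1{2\epsilon}\|Ax-b\|_2^2.$$
Then $\nabla f(x^*)=\lambda^*$, so $(x^*,\lambda^*)$ solves (P). With an auxiliary vector $\hat y$, the first Newton equation for (P) is equivalent to
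$$A(x+\Delta x)+\epsilon\hat y=b,\qquad A^T\hat y+\lambda+\Delta\lambda=c+\epsilon(x+\Delta x-x^*).$$
At $\epsilon=0$, these equations and the complementarity equations form the nonsingular system (2.1). The direction is therefore continuous in $(x,\lambda,\epsilon)$ at every point with $x>0$, $\lambda>0$ and $\epsilon=0$. So are the step lengths, since
$$1/\alpha^P=\max\Bigl\{1,\ \max_j\frac{-\Delta x_j}{\tau x_j}\Bigr\},$$
and likewise for $\alpha^D$. As $\epsilon\to0$, the first $2^r$ iterates for (P) thus converge to those for (LP), which have distance at least $2$ from $x^*$. Any sufficiently small $\epsilon$ gives the result. ∎

This argument gives no bound on the encoding length of $\epsilon$. Theorem A.1 is therefore a lower bound in terms of the dimension only.
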